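\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{condone}{Condition H1}
\newtheorem*{condtwo}{Condition H2}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[High-Order Langevin Dynamics]{High-Order Langevin Dynamics:\\ Instance Optimality and a Sharp Hierarchy}
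\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Langevin dynamics of order $P$ attaches $P-1$ auxiliary variables to the position. We determine how much these variables can speed up sampling. For strongly log-concave targets with condition number $\kappa$, we give an explicit $P$-th order dynamics that estimates every expectation at a cost within a factor $O(P^2\kappa^{1/(4P-4)})$ of the best stationary process of the same speed, even one designed for that target and that observable. The factor does not depend on the dimension, and it falls to $O(\log^2\kappa)$ when $P\approx\log\kappa$. We prove a lower bound for all $P$-th order dynamics with scalar coefficients that matches up to an absolute constant. Without convexity the hierarchy also appears in the mixing time: for a product of $d$ double wells, the best mixing time of order $P$ is $\exp\big((1+\frac1{2P-2}+o(1))d\big)$ for every $P\ge2$.
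\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\textit{Langevin algorithms} estimate expectations $\mu(f)$ under a density $\mu\propto e^{-U}$ on $\R^d$ by averaging an observable $f$ along a random path. The simplest such path is the \textit{overdamped (first-order) Langevin dynamics}
\begin{equation*}
d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t ,
\end{equation*}
whose generator is $-\cL$, where $\cL=-\Delta+\nabla U\cdot\nabla$. An eigenfunction of $\cL$ with eigenvalue $\omega^2$ decorrelates in time $\omega^{-2}$. We call $\omega$ its \textit{frequency}.

The \textit{underdamped (second-order) Langevin dynamics} adds a velocity and a friction $\gamma$:
\begin{equation*}
d\theta_t=v_t\,dt,\qquad dv_t=-\nabla U(\theta_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t .
\end{equation*}
If $U$ is convex and $\cL$ has spectral gap $m$, the choice $\gamma\asymp\sqrt m$ gives relaxation time $O(m^{-1/2})$ \cite{CLW23}, and no lift of the overdamped dynamics does better \cite{EL24}. This settles the case of the slowest observable. One friction suits only one frequency, however. The potential energy of a harmonic mode of frequency $\omega$ decorrelates in time of order $1/\gamma+\gamma/\omega^2$, and this is of order $1/\omega$ only when $\gamma\asymp\omega$.

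Mou, Ma, Wainwright, Bartlett and Jordan \cite{MMW21} built a sampler on a third-order dynamics and asked what higher orders can achieve. Dang, G\"urb\"uzbalaban, Islam, Yao and Zhu \cite{DGI25}, whose paper is the starting point of this one, consider for every $P\ge3$ the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
d\theta&=v_1\,dt,\qquad dv_1=(-\nabla U(\theta)+\gamma v_2)\,dt,\\
dv_j&=\gamma(v_{j+1}-v_{j-1})\,dt\qquad(2\le j\le P-2),\\
dv_{P-1}&=-\gamma(v_{P-2}+v_{P-1})\,dt+\sqrt{2\gamma}\,dW .
\end{aligned}
\end{equation}
Under a strong condition on the high derivatives of $U$, they give iteration bounds that improve with $P$; see also \cite{MZLL25}. That improvement comes from the discretization. For the dynamics itself they use the contraction estimate of \cite{Mon23}, which does not improve with $P$. Meanwhile, at bounded condition number, one sample is now known to cost only $d^{o(1)}$ gradient queries without any higher smoothness \cite{Ope26,GYH26}.

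The question remains whether a dynamics of higher order is a better sampler in itself, and by how much. There is evidence from molecular simulation that it is. Ceriotti, Bussi and Parrinello \cite{CBP10} fit the coefficients of high-order dynamics numerically so that harmonic oscillators are sampled well over a wide range of frequencies. Theirs is the closest earlier work, and the aim of treating all frequencies at once is due to them. We know of no guarantee of this kind for non-quadratic potentials, and of no lower bound in terms of the order. Matrix-valued and position-dependent frictions \cite{CKLP23,LT25,LW26} have a similar aim, but they must be adapted to $U$. Table~\ref{table:1} places our results among the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
References & Assumptions on $U$ & Result in continuous time\\
\hline
\cite{CLW23,EL24} & convex & order $2$ is optimal for the slowest observable\\
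\hline
\cite{Mon23,DGI25} & Condition H1 & \eqref{eq:chain} contracts at a rate of order $m/\sqrt L$\\
\hline
\cite{CBP10} & quadratic & numerical fits over a range of frequencies\\
\hline
Theorems \ref{thm:upper}, \ref{thm:lower} & Condition H1 & order $P$ is optimal for every observable\\
 & & up to $\Theta(P^2\kappa^{1/(4P-4)})$, for $P\le 1+\log\kappa$\\
\hline
Theorem \ref{thm:mixing} & double wells & best mixing time $\exp\big((1+\frac1{2P-2}+o(1))d\big)$\\
\hline
\end{tabular}
\medskip
\caption{What is known about the effect of the order.}\label{table:1}
\end{table}

This paper makes the following contributions.

\begin{itemize}
\item We give a $P$-th order dynamics, depending only on the curvature bounds $m$ and $L$, that is within a factor $O(P^2\kappa^{1/(4P-4)})$ of optimal for every strongly convex potential and every observable. The comparison is with all stationary processes of the same speed, Markov or not. With $P\approx\log\kappa$, the square-root speedup over the overdamped dynamics holds at all frequencies at once, up to a logarithm.

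\item We show that this factor is sharp up to an absolute constant, uniformly in $P$ and $\kappa$, even if the coefficients are tuned to the target and the observable. Each added order thus gains a power of $\kappa$, until the factor reaches $\log^2\kappa$. Chains such as \eqref{eq:chain} lose $\kappa^{1/4}$ at every fixed order, as the underdamped dynamics does.

\item We exhibit one family of non-convex potentials on which the best mixing time of order $P$ has an exponent that decreases strictly with $P$, and we compute this exponent.
\end{itemize}

Section~\ref{sec:main} contains the definitions, the three theorems and a discretization. Section~\ref{sec:example} treats a lattice model, where the hierarchy becomes a dependence $d^{1/(2P-2)}$ on the dimension. Section~\ref{sec:conclusion} concludes. The technical lemmas are proved in the Appendix.

\section{Main Results}\label{sec:main}

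Throughout, $U\in\mathcal C^2(\R^d)$ has a bounded Hessian and $e^{-U}$ is integrable. The letters $c,C$ denote positive absolute constants, and $c_P,C_P$ may depend on $P$.

Let $P\ge2$ and $n=P-1$. A \textit{$P$-th order Langevin dynamics} is given by a unit vector $a\in\R^n$ and matrices $B,\Sigma\in\R^{n\times n}$ with $B+B^\top=\Sigma\Sigma^\top$:
\begin{equation}\label{eq:general}
d\theta=\sum_j a_jv_j\,dt,\qquad
dv_j=-a_j\nabla U(\theta)\,dt-\sum_kB_{jk}v_k\,dt+\sum_k\Sigma_{jk}\,dW_k .
\end{equation}
Here $v_1,\dots,v_n\in\R^d$, and the $W_k$ are independent Brownian motions in $\R^d$. We always start from the invariant law $\mu\otimes\mathcal N(0,I_{nd})$. We call \eqref{eq:general} a \textit{chain} if $a=e_1$, $B$ is tridiagonal, and $B+B^\top$ is a multiple of $e_ne_n^\top$. This covers \eqref{eq:chain}, with arbitrary unequal couplings allowed.

Any process can be accelerated by a change of clock, so a comparison must fix the speed. We call a stationary process $(\theta_t)$ with marginal $\mu$ \textit{admissible} if its paths are locally absolutely continuous and
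\begin{equation}\label{eq:speed}
\E\big[\dot\theta_t\dot\theta_t^\top\,\big|\,\theta_t\big]\preceq I_d\qquad\text{for almost every }t .
\end{equation}
Every dynamics \eqref{eq:general} is admissible. So are the underdamped dynamics with a position-dependent friction matrix, randomized Hamiltonian Monte Carlo, and the bouncy particle and zigzag samplers, with velocities of unit covariance. Preconditioning changes the metric in \eqref{eq:speed}, and our results then apply in the new coordinates.

\begin{condone}
$mI_d\preceq\nabla^2U\preceq LI_d$, where $m>0$ and $\kappa:=L/m\ge e$.
\end{condone}

The requirement $\kappa\ge e$ can be met by enlarging $L$. We write $\|\cdot\|$ for $L^2$ norms, using the Frobenius norm for matrices, and $L^2_0(\mu)$ for the observables of mean zero. For an admissible process and $f\in L_0^2(\mu)$, set
\begin{equation*}
V(f)=\sup_{T>0}\frac1T\,\Big\|\int_0^Tf(\theta_t)\,dt\Big\|^2,\qquad
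\Cost(f)=V(f)+\frac{\|f\|^2}{\sqrt L}.
\end{equation*}
Replacing the supremum by $\limsup_{T\to\infty}$ gives the \textit{asymptotic variance} $\sigma^2(f)\le V(f)$. The second term of the cost accounts for evaluating $f$ only once per time $L^{-1/2}$, the natural time step. Indeed, if $f$ is averaged over $N\ge\sqrt L\,T$ independent uniform times in $[0,T]$, then
\begin{equation}\label{eq:mse}
\text{mean squared error}\le\frac{\|f\|^2}N+\frac{V(f)}T\le\frac{\Cost(f)}T .
\end{equation}
Our benchmark is $\Cost^*(f)$, the infimum of $\Cost(f)$ over all admissible processes. The competing process may depend on both $U$ and $f$. Finally, put
\begin{equation*}
n_*=\min\{P-1,\lceil\log\kappa\rceil\},\qquad \cR_P=n_*^2\,\kappa^{1/(4n_*)} .
\end{equation*}

We use two standard facts. The operator $\cL$ is self-adjoint on $L^2(\mu)$ with core $\mathcal C_c^\infty$ \cite{Wie85}, and on its domain Bochner's identity holds:
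\begin{equation}\label{eq:bochner}
\|\cL\phi\|^2=\|\nabla^2\phi\|^2+\int\nabla\phi^\top\nabla^2U\,\nabla\phi\,d\mu .
\end{equation}
Let $\nu_f$ be the spectral measure of $\sqrt\cL$ at $f\in L_0^2(\mu)$. It has mass $\|f\|^2$, and under Condition H1 it is supported in $[\sqrt m,\infty)$.

\subsection{A $P$-th order dynamics that is nearly optimal for every observable}

\subsubsection{The dynamics and its guarantee}
We couple all the velocities directly to the position and give each its own friction:
\begin{equation}\label{eq:multi}
d\theta=\frac1{\sqrt n}\sum_{j=1}^nv_j\,dt,\qquad
dv_j=-\frac1{\sqrt n}\nabla U(\theta)\,dt-\gamma_jv_j\,dt+\sqrt{2\gamma_j}\,dW_j .
\end{equation}
After a rotation of the velocities, this belongs to the family of \cite{CBP10}. Without noise, it is a continuous-time form of the aggregated momentum method in optimization \cite{LSZG19}.

\begin{theorem}\label{thm:upper}
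Assume Condition H1 and let $P\ge2$. Run \eqref{eq:multi} with $n=n_*$ velocities, leaving any others uncoupled, and with frictions $\gamma_j=\sqrt m\,\kappa^{(2j-1)/(4n_*)}$. Then, for every $f\in L_0^2(\mu)$,
\begin{align}
V(f)&\le34\,n_*\kappa^{1/(4n_*)}\int\frac{\nu_f(d\omega)}{\min\{\omega,\sqrt L\}},\label{eq:sqrt}\\
\Cost(f)&\le136\,\cR_P\Cost^*(f).\label{eq:instance}
\end{align}
\end{theorem}

\begin{remark}
The overdamped dynamics has $\sigma^2(f)=2\int\omega^{-2}\nu_f(d\omega)$, so \eqref{eq:sqrt} is a square-root speedup frequency by frequency. A bound on the relaxation time alone gives $V(f)=O(\|f\|^2/\sqrt m)$, which can exceed $\Cost^*(f)$ by a factor of order $\sqrt\kappa$.
\end{remark}

\subsubsection{Derivation of the variance bound}
For the underdamped dynamics, one controls $f=\cL\phi$ through the test function $v\cdot\nabla\phi$ \cite{DMS15,CLW23,BFLS22}. We split $f$ into frequency bands and test the $j$-th band against $v_j$ alone. The dynamics does not preserve these bands when $U$ is not quadratic. Nevertheless, every error term produced by the $j$-th band contains the variable $v_j$, and so it is damped at rate at least $\gamma_j$. This gives the following estimate, which needs no convexity.

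\begin{proposition}\label{prop:key}
Consider \eqref{eq:multi} with any frictions $\gamma_j>0$. Let $\phi_1,\dots,\phi_n$ lie in the domain of $\cL$, and let $f=\sum_j\cL\phi_j$. Then
\begin{equation*}
\Big\|\int_0^Tf(\theta_t)\,dt\Big\|\le2\Big(n\sum_j\|\nabla\phi_j\|^2\Big)^{1/2}
+2\Big(nT\sum_j\Big[\gamma_j\|\nabla\phi_j\|^2+\frac{\|\nabla^2\phi_j\|^2}{\gamma_j}\Big]\Big)^{1/2}.
\end{equation*}
\end{proposition}

The benchmark is controlled by a version, for a single observable, of the square-root limit on lifts in \cite{EL24}.

\begin{proposition}\label{prop:speed}
For $f\in L_0^2(\mu)$, let $\Lambda(f)=\sup_{\omega>0}\nu_f([0,\omega])/\omega$. Every admissible process satisfies $V(f)\ge\frac38\Lambda(f)$.
\end{proposition}

\subsubsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By density and \eqref{eq:bochner}, we may assume $\phi_j\in\mathcal C_c^\infty$. The generator of $X=(\theta,v)$ is $\cT+\cS$, where
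\begin{equation*}
\cT=\frac1{\sqrt n}\sum_k(v_k\cdot\nabla_\theta-\nabla U\cdot\nabla_{v_k}),\qquad
\cS=\sum_k\gamma_k(\Delta_{v_k}-v_k\cdot\nabla_{v_k}).
\end{equation*}
Under the invariant law, $\cT$ is antisymmetric and $\cS$ is symmetric. The flip $v\mapsto-v$ changes the sign of $\cT$ and preserves $\cS$. Hence, as for the underdamped dynamics, $\check X_t=(\theta_{T-t},-v_{T-t})$ has the same law as $X$ on $[0,T]$. Write $\cD(h)=-\langle h,\cS h\rangle=\sum_k\gamma_k\|\nabla_{v_k}h\|^2$.

\textbf{Step 1:} Let $H_j=\nabla^2\phi_j$, and define
\begin{equation*}
u=\sqrt n\sum_jv_j\cdot\nabla\phi_j,\qquad q_{jk}=v_k^\top H_jv_j-\delta_{jk}\Delta\phi_j,\qquad
w=-\sum_{j,k}\frac{q_{jk}}{\gamma_j+\gamma_k}.
\end{equation*}
Direct computation gives $\cT u=\sum_{j,k}q_{jk}-f$ and $\cS q_{jk}=-(\gamma_j+\gamma_k)q_{jk}$. Therefore
\begin{equation}\label{eq:decomp}
f=\cS w-\cT u .
\end{equation}
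We have $\|u\|^2=n\sum_j\|\nabla\phi_j\|^2$ and $\cD(u)=n\sum_j\gamma_j\|\nabla\phi_j\|^2$. The functions $q_{jj}$ and $q_{jk}+q_{kj}=v_k^\top(H_j+H_k)v_j$, $j<k$, are pairwise orthogonal. Their squared norms are $2\|H_j\|^2$ and $\|H_j+H_k\|^2$. Thus
\begin{equation*}
\cD(w)=\sum_j\frac{\|H_j\|^2}{\gamma_j}+\sum_{j<k}\frac{\|H_j+H_k\|^2}{\gamma_j+\gamma_k}\le2n\sum_j\frac{\|H_j\|^2}{\gamma_j}.
\end{equation*}

\textbf{Step 2:} We use a forward--backward martingale decomposition in the manner of \cite{LZ88}. Let $h=(w-u)/2$. Since $w$ is even in $v$ and $u$ is odd, \eqref{eq:decomp} says that the even part of $(\cT+\cS)h$ is $f/2$. Apply It\^o's formula to $h(X)$ and to $h(\check X)$, and add the two identities. This gives
\begin{equation*}
\int_0^Tf(\theta_t)\,dt=u(X_0)-u(X_T)-M_T-\check M_T ,
\end{equation*}
where the two martingales satisfy $\|M_T\|^2=\|\check M_T\|^2=2T\cD(h)=\frac T2(\cD(u)+\cD(w))$. The triangle inequality and Step 1 finish the proof.
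\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Assume $V=V(f)<\infty$, and let $F_t=\int_0^tf(\theta_s)\,ds$, so that $\|F_t\|\le\sqrt{Vt}$. For $g\in\mathcal C_c^\infty$, integration by parts gives
\begin{equation*}
\int_0^Tf(\theta_t)g(\theta_t)\,dt=F_T\,g(\theta_T)-\int_0^TF_t\,\nabla g(\theta_t)\cdot\dot\theta_t\,dt .
\end{equation*}
Taking expectations and using \eqref{eq:speed}, we obtain
\begin{equation*}
T\langle f,g\rangle\le\sqrt{VT}\,\|g\|+\tfrac23\sqrt V\,T^{3/2}\|\nabla g\| .
\end{equation*}
By density this holds for $g=\mathbf 1_{[0,\omega]}(\sqrt\cL)f$. For this $g$ we have $\langle f,g\rangle=\|g\|^2=\nu_f([0,\omega])$ and $\|\nabla g\|\le\omega\|g\|$. The choice $T=3/(2\omega)$ yields $\nu_f([0,\omega])\le\frac83V\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $n=n_*$ and $r=\kappa^{1/(4n)}$, so that $\gamma_1/r=\sqrt m$ and $\gamma_nr=\sqrt L$. The bands $I_j=[\gamma_j/r,\gamma_jr)$ for $j<n$ and $I_n=[\gamma_n/r,\infty)$ partition $[\sqrt m,\infty)$. Let
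\begin{equation*}
\Phi(\omega)=\frac{\gamma_j}{\omega^2}+\frac1{\gamma_j}\quad\text{for }\omega\in I_j,\qquad Q=\int\Phi\,d\nu_f ,
\end{equation*}
and note that $\Phi(\omega)\ge2/\omega$. Fix $T>0$, and put
\begin{equation*}
f_0=\mathbf 1_{[0,1/T]}(\sqrt\cL)f,\qquad \phi_j=\cL^{-1}\mathbf 1_{I_j}(\sqrt\cL)(f-f_0).
\end{equation*}
Then $T^2\|f_0\|^2$ and $\sum_j\|\nabla\phi_j\|^2=\int_{\omega>1/T}\omega^{-2}d\nu_f$ are both at most $T\int\omega^{-1}d\nu_f\le TQ/2$. Convexity and \eqref{eq:bochner} give $\|\nabla^2\phi_j\|\le\|\cL\phi_j\|$, so the last sum in Proposition~\ref{prop:key} is at most $Q$. We bound the time integral of $f_0$ by $T\|f_0\|$ and apply the proposition to $f-f_0$. The result is
\begin{equation*}
V(f)\le\big(2^{-1/2}+\sqrt2+2\big)^2\,nQ\le17\,nQ .
\end{equation*}
Since $\Phi(\omega)\le2r/\min\{\omega,\sqrt L\}$, this proves \eqref{eq:sqrt}.

Next, Fubini's theorem gives
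\begin{equation*}
\int_{I_j}\frac{\gamma_j}{\omega^2}\,\nu_f(d\omega)\le\gamma_j\int_{\gamma_j/r}^\infty\frac2{s^3}\,\nu_f([0,s])\,ds\le2r\Lambda(f).
\end{equation*}
Also $\nu_f(I_j)/\gamma_j\le r\Lambda(f)$ for $j<n$, and $\nu_f(I_n)/\gamma_n\le r\|f\|^2/\sqrt L$. Hence
\begin{equation}\label{eq:besov}
V(f)\le51\,n^2r\,\Lambda(f)+17\,nr\,\|f\|^2/\sqrt L .
\end{equation}
By Proposition~\ref{prop:speed}, $\Cost^*(f)\ge\frac38\Lambda(f)+\|f\|^2/\sqrt L$, and \eqref{eq:instance} follows.
\end{proof}

\subsection{A matching lower bound for every $P\ge2$}

\subsubsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $P\ge2$ and $L/m=\kappa\ge e$. In dimension $d=2\lceil12P\log\kappa\rceil$, there are a quadratic potential satisfying Condition H1 and a quadratic observable $f$ with $\Cost^*(f)\le18$ such that
\begin{enumerate}[label=\alph*)]
\item every $P$-th order Langevin dynamics has $\sigma^2(f)\ge c\,\cR_P$;
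\item every $P$-th order chain has $\sigma^2(f)\ge c_P\,\kappa^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The instance is fixed before the coefficients are chosen. On the same instance, Theorem~\ref{thm:upper} with order $P+1$ gives $V(f)\le C\cR_{P+1}$. For fixed $P$ and large $\kappa$, the untuned dynamics \eqref{eq:multi} of order $P+1$ therefore beats the best tuned dynamics of order $P$ by a factor $c_P\kappa^{1/(4P(P-1))}$.
\end{remark}

\subsubsection{Reduction to rational approximation}
Run \eqref{eq:general} in dimension one with $U(\theta)=\omega^2\theta^2/2$. The vector $(\omega\theta,v)$ is a stationary standard Gaussian process with drift matrix $-M_\omega$, where
\begin{equation*}
M_\omega=\begin{pmatrix}0&-\omega a^\top\\ \omega a&B\end{pmatrix}.
\end{equation*}
The autocorrelation $\rho_\omega(t)$ of $\theta$ is the top left entry of $e^{-tM_\omega}$. By a Schur complement, its Laplace transform is
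\begin{equation}\label{eq:laplace}
\hat\rho_\omega(s)=\frac1{s+\omega^2\chi(s)},\qquad\chi(s)=a^\top(s+B)^{-1}a .
\end{equation}
With $z=(s+B)^{-1}a$, we have
\begin{equation}\label{eq:positive}
\re\chi(s)=|z|^2\re s+\tfrac12z^*(B+B^\top)z .
\end{equation}
Thus $\re\chi>0$ when $\re s>0$, and $\chi(s)\le1/s$ for $s>0$. We write $\chi_1(\xi)=\re\chi(\mathrm i\xi)$ and
\begin{equation*}
\tau(\omega)=\int_0^\infty\rho_\omega(t)^2\,dt\in(0,\infty].
\end{equation*}
Up to a constant, $1/(\omega\tau(\omega))$ is the sampling efficiency of the potential energy studied in \cite{CBP10}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:half}
\tau(\omega)\ge2\omega\,\hat\rho_\omega(\omega)^2\ge1/(2\omega).
\end{equation}

Three lemmas, proved in Appendix~\ref{app:rational}, restrict the efficiency. The first is a sum rule of the kind familiar from network theory \cite{Bod45}. It says that the total efficiency over all scales is bounded, whatever the order.

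\begin{lemma}\label{lem:sum}
We have $\displaystyle\int_0^\infty\frac1{\omega\tau(\omega)}\,\frac{d\omega}\omega\le2\pi$.
\end{lemma}

The other two say that a dynamics of low order cannot spread this total evenly. For $A\subset(0,\infty)$, write $|A|_{\log}=\int_Ad\omega/\omega$.

\begin{lemma}\label{lem:rational}
Either $\tau\equiv\infty$, or $\tau$ is finite outside a finite set and, wherever it is finite, $\omega^2\tau(\omega)=p(\omega^2)/q(\omega^2)$. Here $p,q$ are nonzero real polynomials with $\deg p\le n$ and $\deg q\le n-1$. For a chain with $\tau\not\equiv\infty$, the function $\tau$ is finite everywhere and one can take $q=1$.
\end{lemma}

\begin{lemma}\label{lem:level}
Let $E(\omega)=\omega q(\omega^2)/p(\omega^2)$, with $p,q$ as above. There is an absolute constant $C_0$ such that, for $0<t_1\le t_2$,
\begin{equation*}
\big|\{\omega>0:t_1\le E(\omega)\le t_2\}\big|_{\log}\le2n\log(t_2/t_1)+C_0n .
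\end{equation*}
\end{lemma}

\subsubsection{Proofs}

\begin{proposition}\label{prop:slow}
Let $L/m=\kappa\ge e$. For every $P$-th order dynamics there is a union $A\subset(\sqrt m,\sqrt L)$ of at most $2n+1$ intervals such that
\begin{equation*}
|A|_{\log}\ge n_*/8,\qquad\omega\tau(\omega)\ge c\,n_*\kappa^{1/(4n_*)}\quad\text{for all }\omega\in A .
\end{equation*}
\end{proposition}

\begin{proof}
We may assume $\tau\not\equiv\infty$. Then $1/(\omega\tau)$ equals the function $E$ of Lemma~\ref{lem:level}, except at finitely many points where $\tau=\infty$. By \eqref{eq:half}, $E$ has no positive poles. For $t>0$, let $A=\{\omega\in(\sqrt m,\sqrt L):E(\omega)<t\}$. The equation $E=t$ has at most $2n$ solutions, so $A$ has at most $2n+1$ components. On $A$ we have $\omega\tau\ge1/t$.

Let $\ell=\log\kappa$, so that $(\sqrt m,\sqrt L)$ has logarithmic length $\ell/2$. Put $C_1=(C_0+2\pi+1)/2$ and $x=\ell/(4n)-C_1$.

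If $x\ge0$, then $n_*=n$, and we take $t=e^{-x}/n$. Lemma~\ref{lem:sum} gives $|\{E>1/n\}|_{\log}\le2\pi n$. Together with Lemma~\ref{lem:level}, this yields
\begin{equation*}
|\{E\ge t\}|_{\log}\le2nx+C_0n+2\pi n=\ell/2-n .
\end{equation*}
Hence $|A|_{\log}\ge n$, while $1/t=e^{-C_1}n\kappa^{1/(4n)}$.

If $x<0$, then $\kappa^{1/(4n_*)}\le e^{C_1}$, and we take $t=8\pi/\ell$. Lemma~\ref{lem:sum} gives $|A|_{\log}\ge\ell/4$. Both claims follow because $\ell\ge n_*/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=(\log\kappa)/d$, so that $1/(26P)\le\delta\le1/(24P)$. For $1\le i\le d/2$, put $\omega_i=\sqrt m\,e^{i\delta}$. The largest of these is $\sqrt L$. Writing $\theta_1,\dots,\theta_d$ for coordinates, define
\begin{equation*}
U(\theta)=\frac12\sum_i\omega_i^2(\theta_{2i-1}^2+\theta_{2i}^2),\qquad
f(\theta)=\sqrt\delta\sum_i\omega_i^{5/2}\,\theta_{2i-1}\theta_{2i}.
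\end{equation*}

\textbf{Step 1: The benchmark.} Since $\delta/(1-e^{-\delta})\le2$, we have $\|f\|^2=\delta\sum_i\omega_i\le2\sqrt L$. Let the coordinates be independent stationary Gaussian processes with the required variances, where $\theta_{2i-1}$ has autocorrelation $\cos(\omega_it)$ and $\theta_{2i}$ has autocorrelation $\cos(\omega_it/2)$. The velocities are independent of the simultaneous positions and have variances $1$ and $1/4$, so this process is admissible. The product $\theta_{2i-1}\theta_{2i}$ has autocorrelation $\frac12\cos(\omega_it/2)+\frac12\cos(3\omega_it/2)$. Consequently,
\begin{equation*}
V(f)\le\sup_{T>0}\,\delta\sum_i\min\Big\{\omega_iT,\frac{16}{\omega_iT}\Big\}\le\frac{8\delta}{1-e^{-\delta}}\le16 ,
\end{equation*}
and $\Cost^*(f)\le18$.

\textbf{Step 2: Part a).} Under \eqref{eq:general} the coordinates are independent, and $f$ has autocovariance $\delta\sum_i\omega_i\rho_{\omega_i}(t)^2$. By monotone convergence,
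\begin{equation}\label{eq:sigma}
\sigma^2(f)=2\delta\sum_i\omega_i\tau(\omega_i).
\end{equation}
The set $A$ of Proposition~\ref{prop:slow} satisfies $\delta\,\#\{i:\omega_i\in A\}\ge|A|_{\log}-(2n+1)\delta\ge n_*/24$. This proves a).

\textbf{Step 3: Part b).} By scaling we may take $m=1$, and we may assume $\sigma^2=\sigma^2(f)<\infty$. Lemma~\ref{lem:rational} gives $\omega^2\tau(\omega)=p(\omega^2)$ with $\deg p\le n$. By \eqref{eq:sigma}, $0\le p(\omega_i^2)\le13P\sigma^2\omega_i$. Lagrange interpolation at the points $\kappa e^{-2j\delta}$, $0\le j\le n$, then shows that $|p'|\le C_P\sigma^2\kappa^{-1/2}$ on $[0,\kappa]$. With \eqref{eq:half} and $\omega_1^2\le\sqrt e$, we get
\begin{equation*}
\tfrac12\kappa^{1/4}\le p(\sqrt\kappa)\le p(\omega_1^2)+C_P\sigma^2\le(26P+C_P)\,\sigma^2 .\qedhere
\end{equation*}
\end{proof}

\subsection{Mixing times without convexity}

\subsubsection{The hierarchy of mixing times}
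Start \eqref{eq:general} at a position $x$ with Gaussian velocities, and stop it at an independent time with density $2(T-t)/T^2$ on $[0,T]$. Let $K_T$ be the resulting transition operator on positions. Then
\begin{equation}\label{eq:KT}
\langle f,K_Tf\rangle=\Big\|\frac1T\int_0^Tf(\theta_t)\,dt\Big\|^2 .
\end{equation}
We define $\tmix$ as the infimum of the $T$ for which $K_T$ has norm at most $1/2$ on $L^2_0(\mu)$. One such run divides the $\chi^2$-divergence from $\mu$ by at least four.

Fix a smooth even convex function $\varsigma$ with $\varsigma(x)=|x|$ for $|x|\ge1$. Consider the double wells $F_b(x)=\frac12(\varsigma(x)-b)^2$ and the potential
\begin{equation}\label{eq:wells}
U(\theta)=\sum_{i=1}^dF_{b_i}(\omega_i\theta_i),\qquad\omega_i=e^{i-d},\quad b_i=\sqrt{2i}.
\end{equation}
Write $S=e^d$, so that $e^{b_i^2/2}=\omega_iS$.

\begin{theorem}\label{thm:mixing}
Fix $P\ge2$. For the potential \eqref{eq:wells}, as $d\to\infty$,
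\begin{equation*}
\inf\tmix=S^{1+\frac1{2P-2}+o(1)},
\end{equation*}
where the infimum is over all $P$-th order Langevin dynamics. The dynamics \eqref{eq:multi} attains this exponent.
\end{theorem}

The mechanism goes back to Kramers \cite{Kra40}: barrier crossing is slow if the friction is either much larger or much smaller than the frequency of the well. For the lower bound we show that, in some well, the motion is either frozen or a pure oscillation for a long time. The next lemma is proved in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
Fix $P\ge2$ and $\epsilon>0$, and choose a $P$-th order dynamics for each $d$ in an infinite set. Along a subsequence, there are indices $i=i(d)\le d$ with $\lim i/d>0$ and numbers $\xi_*=\xi_*(d)\ge0$ such that
\begin{equation*}
\sup_{0\le t\le t_d}\big|\rho_{\omega_i}(t)-\cos(\xi_*t)\big|\to0,\qquad t_d:=S^{\frac1{2n}-\epsilon}/\omega_i .
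\end{equation*}
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
\textbf{Step 1: Upper bound.} For $b\ge1$ we have $|F_b''|\le Cb$ and $0\le F_b(x)-\frac12(|x|-b)_+^2\le b^2/2$. A log-concave law on $\R$ has Poincar\'e constant at most $C$ times its variance \cite{Bob99}. By bounded perturbation, the law proportional to $e^{-F_b}$ has Poincar\'e constant at most $Cb^2e^{b^2/2}$.

For $f\in L_0^2(\mu)$, let $f_i=\E[f\mid\theta_1,\dots,\theta_i]-\E[f\mid\theta_1,\dots,\theta_{i-1}]$. Since $\mu$ is a product, $\cL$ preserves the space of functions of $\theta_1,\dots,\theta_i$ that have mean zero in $\theta_i$. On that space $\cL\ge c\,\omega_i/(dS)$. So $\varphi_i=\cL^{-1}f_i$ depends only on $\theta_1,\dots,\theta_i$, and with \eqref{eq:bochner} we obtain
\begin{equation*}
\|\nabla\varphi_i\|^2\le\frac{CdS}{\omega_i}\|f_i\|^2,\qquad
\|\nabla^2\varphi_i\|^2\le\|f_i\|^2+C\sqrt d\,\omega_i^2\|\nabla\varphi_i\|^2\le Cd^2S\omega_i\|f_i\|^2 .
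\end{equation*}
Take $r=S^{1/(2n)}$ and $\gamma_j=r^{2j-1}/S$ in \eqref{eq:multi}. Each $\omega_i$ is within a factor $r$ of some $\gamma_j$. Apply Proposition~\ref{prop:key} with $\phi_j=\varphi_i$ for that $j$ and with the other functions equal to zero. Summing over $i$ gives
\begin{equation*}
\Big\|\int_0^Tf(\theta_t)\,dt\Big\|^2\le Cnd^3(S^2+TSr)\|f\|^2 .
\end{equation*}
The position process of \eqref{eq:multi} is time-reversible, so $K_T$ is self-adjoint. By \eqref{eq:KT}, $\tmix\le Cnd^3Sr$.

\textbf{Step 2: Exit from a harmonic well.} Suppose that, for some $\epsilon>0$ and infinitely many $d$, some dynamics has $\tmix<T:=S^{1+1/(2n)-2\epsilon}$. Apply Lemma~\ref{lem:line}. Let $Y$ be the stationary standard Gaussian process with autocorrelation $\rho_{\omega_i}$. On $[0,t_d]$ we have
\begin{equation*}
\|Y_t-Y_s\|^2=2-2\cos\big(\xi_*(t-s)\big)+o(1),\qquad\|Y_t-Y_s\|\le\omega_i|t-s| .
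\end{equation*}
In this metric, for $u\le2$, the interval $[0,t_d]$ is covered by $CS/u$ balls of radius $u$. It is covered by $C/u$ such balls when $u\ge u_d$, for a sequence $u_d\to0$. Dudley's entropy bound gives $\E\sup_{t\le t_d}|Y_t|=o(\sqrt d)$. Since $b_i\asymp\sqrt d$, the Borell--TIS inequality then gives
\begin{equation*}
\mathbb P\Big(\sup_{t\le t_d}|Y_t|\ge b_i-1\Big)\le2\exp\Big(-\tfrac12\big(b_i-o(\sqrt d)\big)^2\Big)=e^{-i+o(d)};
\end{equation*}
see \cite{AT07} for both inequalities. The interval $[0,T]$ is covered by at most $e^iS^{-\epsilon}+1$ intervals of length $t_d$. Hence $\sup_{t\le T}|Y_t|<b_i-1$ with probability tending to one.

\textbf{Step 3: Comparison.} Under \eqref{eq:wells}, the $i$-th coordinate and its velocities form an autonomous system. While $\omega_i\theta_i>1$, it obeys the same equation as the harmonic system with position $(b_i+Y_t)/\omega_i$. In that region its invariant density is a constant multiple of the harmonic one, and the constant tends to $1/2$. By Step 2, $\omega_i\theta_i>1$ throughout $[0,T]$ with probability tending to $1/2$. By symmetry, $f=\operatorname{sign}\theta_i$ stays constant on $[0,T]$ with probability tending to one. By \eqref{eq:KT}, $\langle f,K_{T'}f\rangle\to1$ uniformly in $T'\le T$. This contradicts $\tmix<T$.
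\end{proof}

\subsection{A $P$-th order Langevin Monte Carlo algorithm}
As in \cite{DGI25}, we discretize by replacing $\nabla U$ with a Taylor polynomial. We recenter the polynomial at every step.

\begin{condtwo}
For an integer $\alpha\ge1$, $U\in\mathcal C^{\alpha+1}$ and $\sup_x\|\nabla^{\alpha+1}U(x)\|_{\mathrm{op}}\le L^{(\alpha+1)/2}$.
\end{condtwo}

For $t\in[k\eta,(k+1)\eta)$, evaluate at $\theta_t$ the Taylor polynomial of $\nabla U$ of degree $\alpha-1$ centered at $\theta_{k\eta}$. Project the value onto the ball with center $\nabla U(\theta_{k\eta})$ and radius $L|\theta_t-\theta_{k\eta}|$. Use the result in place of $\nabla U(\theta_t)$ in the dynamics of Theorem~\ref{thm:upper}. Each iteration accesses $U$ at one point and solves an explicit SDE, whose arithmetic cost we do not count. For $\alpha=1$, Condition H2 follows from Condition H1 and the transitions are Gaussian.

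\begin{corollary}
Assume Conditions H1 and H2, and let $f\in L^2(\mu)$. Choose a positive integer $N\ge1360\,\cR_P\sqrt L\,\Cost^*(f-\mu(f))/\epsilon^2$, and set
\begin{equation*}
T=N/\sqrt L,\qquad\eta=\big(L(d+2\alpha)\big)^{-1/2}(25N\sqrt\kappa)^{-1/(2\alpha)} .
\end{equation*}
Run the scheme from equilibrium and average $f$ over $N$ independent uniform times in $[0,T]$. The result is within $\epsilon$ of $\mu(f)$ with probability at least $4/5$. The number of iterations is $O\big(\sqrt{d+\alpha}\;\kappa^{1/(4\alpha)}N^{1+1/(2\alpha)}\big)$.
\end{corollary}

\begin{proof}
For the exact dynamics, \eqref{eq:mse}, \eqref{eq:instance} and Chebyshev's inequality bound the failure probability by $1/10$. The ball contains $\nabla U(\theta_t)$, so the force error is at most $L^{(\alpha+1)/2}|\theta_t-\theta_{k\eta}|^\alpha$. Under the exact dynamics $\dot\theta_t$ is standard Gaussian, whence $\E|\theta_t-\theta_{k\eta}|^{2\alpha}\le\eta^{2\alpha}(d+2\alpha)^\alpha$. Both drifts have linear growth, and $\gamma_j\ge\sqrt m$. By Girsanov's theorem, the relative entropy of the exact path law with respect to that of the scheme is at most
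\begin{equation*}
\frac T{4\sqrt m}\,L^{\alpha+1}\eta^{2\alpha}(d+2\alpha)^\alpha=\frac1{100}.
\end{equation*}
By Pinsker's inequality, the two laws are within $1/10$ in total variation.
\end{proof}

\section{An Example: the Energy of a Lattice Field}\label{sec:example}

The hard instances need not be contrived. Consider the discrete Brownian bridge
\begin{equation*}
U(\theta)=\frac12\sum_{i=0}^d(\theta_{i+1}-\theta_i)^2,\qquad\theta_0=\theta_{d+1}=0,
\end{equation*}
and its centered energy $f=U-d/2$. For fixed $P$ and large $d$, the best integrated autocorrelation time over all $P$-th order dynamics satisfies
\begin{equation*}
c_P\,d^{1/(2P-2)}\le\inf\frac{\sigma^2(f)}{\|f\|^2}\le C_P\,d^{1/(2P-2)} .
\end{equation*}
With $P\asymp\log d$ it is $O(\log^2d)$.

To see this, note that the frequencies of the modes are $\omega_k=2\sin\frac{\pi k}{2(d+1)}\ge\frac{2k}{d+1}$. We may take $L=4$ and $\kappa\asymp d^2$. The measure $\nu_f$ puts mass $1/2$ at each point $\sqrt2\,\omega_k$, so $\|f\|^2=d/2$ and $\Lambda(f)\le Cd$. The upper bounds follow from \eqref{eq:besov}.

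For the lower bound, we have $\sigma^2(f)=\sum_k\tau(\omega_k)$. Apply Proposition~\ref{prop:slow} to the range $(200/d,1)$. It provides an interval $(\omega,e^{1/24}\omega)$ in this range on which $\tau\ge c_P\,d^{1/(2n)}/\omega$. Consecutive frequencies differ by at most $\pi/d$, so this interval contains at least $\omega d/200$ of them.

\section{Conclusion}\label{sec:conclusion}

We have determined what the order of a Langevin dynamics is worth. For strongly log-concave targets, order $P$ is optimal for every observable up to a factor $\Theta(\cR_P)$, and logarithmic order is optimal up to $\Theta(\log^2\kappa)$. For non-convex targets, each added order can lower the exponent of the mixing time.

These sharp results concern continuous time, and the lower bounds concern scalar coefficients. Our discretization starts from equilibrium and costs a factor $\sqrt d$, so it does not improve the known worst-case query bounds for drawing one sample. It remains open whether \eqref{eq:instance} can be realized from a cold start with the subpolynomial overhead of \cite{Ope26}.

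\begin{thebibliography}{MMW{$^+$}21}

\bibitem[AT07]{AT07}
R.~J. Adler and J.~E. Taylor.
\newblock {\em Random Fields and Geometry}. Springer, 2007.

\bibitem[BFLS22]{BFLS22}
\'E.~Bernard, M.~Fathi, A.~Levitt, and G.~Stoltz.
\newblock Hypocoercivity with Schur complements.
\newblock {\em Annales Henri Lebesgue}, 5:523--557, 2022.

\bibitem[Bob99]{Bob99}
S.~G. Bobkov.
\newblock Isoperimetric and analytic inequalities for log-concave probability measures.
\newblock {\em Annals of Probability}, 27:1903--1921, 1999.

\bibitem[Bod45]{Bod45}
H.~W. Bode.
\newblock {\em Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem[CBP10]{CBP10}
M.~Ceriotti, G.~Bussi, and M.~Parrinello.
\newblock Colored-noise thermostats \`a la carte.
\newblock {\em Journal of Chemical Theory and Computation}, 6:1170--1180, 2010.

\bibitem[CKLP23]{CKLP23}
M.~Chak, N.~Kantas, T.~Leli\`evre, and G.~A. Pavliotis.
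\newblock Optimal friction matrix for underdamped Langevin sampling.
\newblock {\em ESAIM: Mathematical Modelling and Numerical Analysis}, 57:3335--3371, 2023.

\bibitem[CLW23]{CLW23}
Y.~Cao, J.~Lu, and L.~Wang.
\newblock On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics.
\newblock {\em Archive for Rational Mechanics and Analysis}, 247:90, 2023.

\bibitem[DGI{$^+$}25]{DGI25}
T.~Dang, M.~G\"urb\"uzbalaban, M.~R. Islam, N.~Yao, and L.~Zhu.
\newblock High-order Langevin Monte Carlo algorithms.
\newblock arXiv:2508.17545, 2025.

\bibitem[DMS15]{DMS15}
J.~Dolbeault, C.~Mouhot, and C.~Schmeiser.
\newblock Hypocoercivity for linear kinetic equations conserving mass.
\newblock {\em Transactions of the American Mathematical Society}, 367:3807--3828, 2015.

\bibitem[EL24]{EL24}
A.~Eberle and F.~L\"orler.
\newblock Non-reversible lifts of reversible diffusion processes and relaxation times.
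\newblock {\em Probability Theory and Related Fields}, 2024.

\bibitem[GYH{$^+$}26]{GYH26}
W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen.
\newblock Subpolynomial-query proximal sampling beyond log-concavity.
\newblock arXiv:2611.03442, 2026.

\bibitem[Kra40]{Kra40}
H.~A. Kramers.
\newblock Brownian motion in a field of force and the diffusion model of chemical reactions.
\newblock {\em Physica}, 7:284--304, 1940.

\bibitem[LSZG19]{LSZG19}
J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse.
\newblock Aggregated momentum: stability through passive damping.
\newblock In {\em International Conference on Learning Representations}, 2019.

\bibitem[LT25]{LT25}
K.~Lim and M.~Tao.
\newblock Appropriate state-dependent friction coefficient accelerates kinetic Langevin dynamics.
\newblock {\em SIAM Journal on Applied Mathematics}, 85:1--26, 2025.

\bibitem[LW26]{LW26}
B.~Leimkuhler and P.~A. Whalley.
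\newblock Accelerated sampling using position-adaptive Langevin dynamics.
\newblock arXiv:2606.26881, 2026.

\bibitem[LZ88]{LZ88}
T.~J. Lyons and W.~Zheng.
\newblock A crossing estimate for the canonical process on a Dirichlet space and a tightness result.
\newblock {\em Ast\'erisque}, 157--158:249--271, 1988.

\bibitem[MMW{$^+$}21]{MMW21}
W.~Mou, Y.-A. Ma, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan.
\newblock High-order Langevin diffusion yields an accelerated MCMC algorithm.
\newblock {\em Journal of Machine Learning Research}, 22(42):1--41, 2021.

\bibitem[Mon23]{Mon23}
P.~Monmarch\'e.
\newblock Almost sure contraction for diffusions on $\R^d$. Application to generalized Langevin diffusions.
\newblock {\em Stochastic Processes and their Applications}, 161:316--349, 2023.

\bibitem[MZLL25]{MZLL25}
J.~Mahajan, K.~Zhang, F.~Liang, and J.~Liu.
\newblock Fast and efficient parallel sampling using higher order Langevin dynamics.
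\newblock arXiv:2510.18242, 2025.

\bibitem[New64]{New64}
D.~J. Newman.
\newblock Rational approximation to $|x|$.
\newblock {\em Michigan Mathematical Journal}, 11:11--14, 1964.

\bibitem[Ope26]{Ope26}
OpenAI.
\newblock Subpolynomial query complexity for well-conditioned log-concave sampling.
\newblock Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Wie85]{Wie85}
N.~Wielens.
\newblock The essential self-adjointness of generalized Schr\"odinger operators.
\newblock {\em Journal of Functional Analysis}, 61:98--115, 1985.

\end{thebibliography}

\appendix

\section{Supporting Results for Theorem~\ref{thm:lower}}\label{app:rational}

The function $\rho_\omega$ is an exponential polynomial. If $\tau(\omega)<\infty$, it therefore decays exponentially. Plancherel's theorem and Fourier inversion then give
\begin{equation}\label{eq:fourier}
\int_\R|\hat\rho_\omega(\mathrm i\xi)|^2d\xi=2\pi\tau(\omega),\qquad\int_\R\re\hat\rho_\omega(\mathrm i\xi)\,d\xi=\pi .
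\end{equation}
By \eqref{eq:laplace}, $\re\hat\rho_\omega(\mathrm i\xi)=\omega^2\chi_1(\xi)|\hat\rho_\omega(\mathrm i\xi)|^2$ for almost every $\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The Cauchy--Schwarz inequality and \eqref{eq:fourier} give
\begin{equation}\label{eq:cs}
\frac1{\omega^2\tau(\omega)}\le\frac2\pi\int_\R\omega^2\chi_1(\xi)^2\,|\hat\rho_\omega(\mathrm i\xi)|^2\,d\xi .
\end{equation}
This is trivially true when $\tau(\omega)=\infty$.

Let $\psi(s)=\sqrt{\chi(s)}/\sqrt s$, with principal square roots. Then $\re\psi$ is a positive harmonic function on the right half-plane, and $s\psi(s)\to1$ as $s\to+\infty$. It dominates the Poisson integral of its boundary values, so
\begin{equation*}
s\psi(s)\ge\frac1\pi\int_\R\frac{s^2}{s^2+\xi^2}\re\psi(\mathrm i\xi)\,d\xi\qquad(s>0).
\end{equation*}
Letting $s\to\infty$ gives $\int_\R\re\psi(\mathrm i\xi)\,d\xi\le\pi$.

Now fix $\xi\ne0$ with $\chi_1(\xi)>0$, and write $\psi=\psi(\mathrm i\xi)$. From $\chi(\mathrm i\xi)=\mathrm i\xi\psi^2$ we get $\chi_1(\xi)\le2|\xi||\psi|\re\psi$. Moreover,
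\begin{equation*}
\int_0^\infty\omega^2|\hat\rho_\omega(\mathrm i\xi)|^2d\omega
=\frac1{\xi^2}\int_0^\infty\frac{\omega^2\,d\omega}{(1+\omega^2\psi^2)(1+\omega^2\bar\psi^2)}
=\frac\pi{4\xi^2|\psi|^2\re\psi}.
\end{equation*}
Hence the integral of \eqref{eq:cs} over $\omega$ is at most $2\int_\R\re\psi(\mathrm i\xi)\,d\xi\le2\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Write $\chi=\sN/\sD$ in lowest terms, with $\sD$ monic of degree $k\in[1,n]$ and $\deg\sN=k-1$. A tilde denotes the substitution $s\mapsto-s$. With $\lambda=\omega^2$, put
\begin{equation}\label{eq:R}
\Pi=s\sD+\lambda\sN,\qquad\sR=\sN\widetilde\sD+\widetilde\sN\sD,\qquad\text{so that}\quad
\sR(\mathrm i\xi)=2\chi_1(\xi)|\sD(\mathrm i\xi)|^2 .
\end{equation}
Then $\hat\rho_\omega=\sD/\Pi$ in lowest terms, and $\sD\widetilde\Pi+\widetilde\sD\Pi=\lambda\sR$. The polynomial $\Pi$ has no zeros with $\re s>0$. So $\tau(\omega)<\infty$ exactly when $\Pi$ has no zero on the imaginary axis.

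\textbf{Step 1: Finiteness.} If $\sR\equiv0$, then $\tau\equiv\infty$ by \eqref{eq:fourier}. If $\sN(0)=0$, then $\Pi(0)=0$, and again $\tau\equiv\infty$. Otherwise, an imaginary zero of $\Pi$ is a zero of $\sR$. It is not a zero of $\sN$, so it determines $\lambda$. Hence $\tau$ is finite outside a finite set.

\textbf{Step 2: Degrees.} Suppose $\tau(\omega)<\infty$. Consider the equation
\begin{equation}\label{eq:X}
\sX\widetilde\Pi+\widetilde\sX\Pi=\sD\widetilde\sD,\qquad\sX(s)=x_0+\dots+x_ks^k .
\end{equation}
Comparing the coefficients of $1,s^2,\dots,s^{2k}$ gives a square linear system. It is invertible, because $\Pi$ and $\widetilde\Pi$ are coprime and have degree $k+1$. On the imaginary axis, $|\hat\rho_\omega|^2=2\re(\sX/\Pi)$, and integration gives $\tau(\omega)=x_k$.

The entries of the system are affine in $\lambda$. The row of $s^{2k}$ does not involve $\lambda$, since $\deg\sN<k$. The left side of the row of $s^0$ is $2\lambda\sN(0)x_0$. So the determinant is $\lambda q(\lambda)$ with $\deg q\le k-1$. The numerator $p$ in Cramer's rule for $x_k$ has degree at most $k$. Thus $\lambda\tau=p/q$.

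\textbf{Step 3: Chains.} For a chain, \eqref{eq:positive} gives $\chi_1(\xi)=B_{nn}|z_n|^2$. Because $B$ is tridiagonal, $z_n$ is a constant divided by $\det(\mathrm i\xi+B)$. Since $\sD$ divides this determinant, $\sR$ is bounded at infinity and hence constant. If $\tau\not\equiv\infty$, this constant is nonzero, and Step 1 shows that $\tau$ is finite everywhere.

The polynomial $\sD^2\widetilde\sD/(\lambda\sR)$ satisfies the identity in \eqref{eq:X}. Divide it by $\Pi$, writing it as $\sX+\mathsf Y\Pi$ with $\deg\sX\le k$. Comparing degrees shows that $\mathsf Y+\widetilde{\mathsf Y}=0$, so this $\sX$ solves \eqref{eq:X}. Since $\Pi$ is monic, $\lambda x_k$ is a polynomial in $\lambda$. Its degree is at most $n$ by Step 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We use Newman's integral inequality from rational approximation \cite{New64}. The function $\mathsf h(x)=\frac2{\pi^2}\log\coth(|x|/2)$ is an even probability density with exponential tails, decreasing in $|x|$.

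For $t>0$, let $-z_1,-z_2,\dots$ be the roots of $tp(\omega^2)+\omega q(\omega^2)$. There are at most $2n$ of them. Where $E(\omega)>0$,
\begin{equation*}
\frac{\pi^2}2\,\mathsf h\Big(\log\frac{E(\omega)}t\Big)=\log\Big|\frac{t+E(\omega)}{t-E(\omega)}\Big|
=\sum_j\log\Big|\frac{\omega+z_j}{\omega-z_j}\Big|
\le\frac{\pi^2}2\sum_{z_j\ne0}\mathsf h\Big(\log\frac\omega{|z_j|}\Big).
\end{equation*}
Let $\mathfrak m$ be the image under $\log E$ of the measure $d\omega/\omega$ on $\{E>0\}$. Integration gives
\begin{equation*}
\int\mathsf h(y-x)\,\mathfrak m(dy)\le2n\qquad\text{for all }x\in\R .
\end{equation*}
In particular, every unit interval has mass at most $2n/\mathsf h(1/2)$. Now integrate over $x\in[x_1,x_2]=[\log t_1,\log t_2]$. With $\mathsf H(u)=\int_u^\infty\mathsf h$, we obtain
\begin{equation*}
\int_{[x_1,x_2]}\big(1-\mathsf H(y-x_1)-\mathsf H(x_2-y)\big)\,\mathfrak m(dy)\le2n(x_2-x_1).
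\end{equation*}
The lemma follows with $C_0=4\sum_{j\ge0}\mathsf H(j)/\mathsf h(1/2)$.
\end{proof}

\section{Supporting Results for Theorem~\ref{thm:mixing}}\label{app:line}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
The matrices $e^{-tM_\omega}$ are contractions. Replacing $B$ by $B+S^{-3}I_n$ therefore changes $\rho_\omega(t)$ by at most $tS^{-3}$, which is negligible because $t_d\le S^{3/2}$. We make this replacement. By \eqref{eq:positive}, we then have
\begin{equation}\label{eq:sandwich}
S^{-3}|\chi(\mathrm i\xi)|^2\le\chi_1(\xi)\le|\chi(\mathrm i\xi)| .
\end{equation}
The function $\rho_\omega$ is the Fourier transform of a symmetric probability measure, which we call its spectrum. Its absolutely continuous part has density $\frac1\pi\re\hat\rho_\omega(\mathrm i\xi)$. It suffices to show that all but $o(1)$ of the spectrum lies within $o(1/t_d)$ of $\pm\xi_*$.

Let $\sN,\sD,\sR$ be as in \eqref{eq:R}. Pass to a subsequence along which their degrees are constant and $\log_S|z|$ converges in $[-\infty,\infty]$ for each of their roots $z$. Call $x\in\R$ \textit{regular} if it is not one of these limits. We pass to further subsequences without comment.

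\textbf{Step 1: A frozen case.} Fix a regular $x_0\le-2$ and put $s=S^{x_0}$. We may assume that $\frac12\log_S(s/\chi(s))$ has a limit $y_0\in[x_0,\infty]$. If $y_0>-1$, take $i=\lfloor\delta d\rfloor$ with $0<\delta<\min\{1,1+y_0\}$. Then $\omega_i^2\chi(s)/s\to0$, so $s\hat\rho_{\omega_i}(s)\to1$. This last quantity is the integral of $s^2/(s^2+\xi^2)$ against the spectrum. The spectrum therefore concentrates on $[-s,s]$, and the claim holds with $\xi_*=0$. From now on, assume $y_0\le-1$.

\textbf{Step 2: Power laws.} Factor $\chi$ and $\chi_1$ over their zeros and poles. Near a regular scale, each factor $s-z$ equals either $s(1+o(1))$ or $-z(1+o(1))$. So there are continuous piecewise affine functions $G_0,G_1$ such that, at regular $x$,
\begin{equation*}
\log_S\chi(S^x)\to G_0(x),\qquad\log_S\chi_1(S^x)\to G_1(x).
\end{equation*}
They are finite because $y_0$ is finite and \eqref{eq:sandwich} holds. Moreover, uniformly for $\log_S|s|$ and $\log_S\xi$ in a neighborhood of a regular $x$,
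\begin{equation}\label{eq:power}
\chi(s)=\beta_0\,s^{G_0'(x)}(1+o(1)),\qquad\chi_1(\xi)=\beta_1\,\xi^{G_1'(x)}(1+o(1)),
\end{equation}
where $\beta_0,\beta_1>0$ depend on $d$ and $x$.

Since $\re\chi>0$ on the right half-plane, $G_0'\in\{-1,0,1\}$. Also $G_1(x)\le G_0(x)\le-x$. The polynomial $\sR$ is even and has degree at most $2n-2$, while $\deg\sD\le n$. By \eqref{eq:R}, $G_1'$ is therefore an even integer that changes value at no more than $2n-1$ points.

\textbf{Step 3: Choice of the scale.} Put
\begin{equation*}
y(x)=\tfrac12\big(x-G_0(x)\big),\qquad g(x)=y(x)+G_1(x).
\end{equation*}
Then $g\le\frac12(x+G_0)\le0$ and $0\le y'\le1$. Also $y(x_0)=y_0\le-1$ and $y(0)\ge0$. There are at most $2n$ intervals on which $G_1'$ is constant. One of them contains an interval $[x_1,x_2]$ with $y([x_1,x_2])\subset[-1,0]$ and $y(x_2)-y(x_1)=1/(2n)$.

If $G_1'\ge0$ there, then $g'\ge y'$, and so $g(x)\le-(y(x_2)-y(x))$. Otherwise $G_1'\le-2$, so $g'\le-y'$ and $g(x)\le-(y(x)-y(x_1))$. The points that are not regular, or at which $y'=0$, have a finite image under $y$. In both cases we can therefore choose a regular $x$ with
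\begin{equation*}
-1<y(x)<0,\qquad G_0'(x)\in\{-1,0\},\qquad g(x)\le-\frac1{2n}+\frac\epsilon2 .
\end{equation*}
Take $i=\lfloor(1+y(x))d\rfloor$ and $\omega=\omega_i=S^{y(x)+o(1)}$. For every $\xi=S^{x+o(1)}$,
\begin{equation}\label{eq:width}
\omega^2\chi_1(\xi)\,t_d=S^{g(x)+\frac1{2n}-\epsilon+o(1)}\to0 .
\end{equation}

\textbf{Step 4: The spectrum.} Suppose first that $G_0'(x)=0$. Put $\xi_*=0$ and $\Gamma=\omega^2\beta_0=S^{x+o(1)}$. Then $\Gamma\sim\omega^2\chi_1(\Gamma)$. By \eqref{eq:laplace} and \eqref{eq:power}, $\Gamma\hat\rho_\omega(\mathrm i\Gamma u)\to1/(1+\mathrm iu)$ for each $u\ne0$. The real part of the limit has integral $\pi$.

Suppose next that $G_0'(x)=-1$. Put $\xi_0=\omega\sqrt{\beta_0}=S^{x+o(1)}$. On $[\xi_0/2,2\xi_0]$, \eqref{eq:power} and Cauchy's estimates give
\begin{equation*}
J(\xi):=\xi+\omega^2\im\chi(\mathrm i\xi)=\xi-\frac{\xi_0^2}\xi+o(\xi_0),\qquad J'(\xi)=1+\frac{\xi_0^2}{\xi^2}+o(1).
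\end{equation*}
So $J$ has a zero $\xi_*\sim\xi_0$. Put $\Gamma=\omega^2\chi_1(\xi_*)$. The first formula in \eqref{eq:power} shows that $\Gamma=o(\xi_0)$, and the second then shows that $\chi_1(\xi_*+\Gamma u)\sim\chi_1(\xi_*)$ for each $u$. Hence $\Gamma\hat\rho_\omega(\mathrm i(\xi_*+\Gamma u))\to1/(1+2\mathrm iu)$. The real part of the limit has integral $\pi/2$, and the point $-\xi_*$ contributes the same amount.

In both cases, Fatou's lemma shows that all but $o(1)$ of the spectrum lies within $k_d\Gamma$ of $\pm\xi_*$, for any sequence $k_d\to\infty$. By \eqref{eq:width}, $\Gamma t_d\to0$. Taking $k_d=(\Gamma t_d)^{-1/2}$ completes the proof.
\end{proof}

\end{document}
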